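\documentclass[10pt,journal,compsoc]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[compress]{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\st}{\mathop{\text{s.t.}}}
\newcommand{\trace}{\mathrm{Tr}}

\begin{document}

\title{Optimal Privacy-Preserving Noise for Public Release of Datasets: A Proof by Dilation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\IEEEtitleabstractindextext{
\begin{abstract}
We consider the choice of the noise that is added to a dataset before publication. Farokhi showed that a particular Gaussian density minimizes a weighted sum of the Fisher information of the noise, which measures leakage, and its second moment, which measures distortion. We give a short, self-contained proof of this theorem, including uniqueness, in every dimension and for every positive definite weight. The proof expands a square, as is classical, and integrates the result along a linear dilation for one unit of time. All terms of the resulting equation are nonnegative, so a change of variables evaluates them. No calculus of variations, Cram\'{e}r-Rao bound, integration by parts, integrability check, or limiting argument is needed. The optimal correlated noise follows as a corollary.
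\end{abstract}
}

\maketitle

\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}}
\IEEEPARstart{P}{ublished} datasets allow anyone to train a classifier, but they also expose the people whom the records describe. A curator can limit this exposure by perturbing each record with random noise. Since the noise also degrades the classifier, its distribution should be chosen with both effects in mind.

Farokhi~\cite{source} formulated this choice as an optimization problem over probability densities. The cost has two terms. A weighted trace of the Fisher information matrix accounts for how well an adversary can estimate a record, and the second moment of the noise accounts for how far a support vector machine moves when it is trained on the perturbed data. The main theorem of that paper~\cite[Theorem~2.4]{source} identifies the minimizer as an explicit Gaussian density.

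This paper simplifies the proof of that theorem. The cost differs from the expectation of a square by a cross term, and the task is to show that this difference is the same for all densities. The usual tool is integration by parts, which must be justified at infinity. We use instead the fact that the cross term is the rate of change of the density along a linear dilation, whose effect on any integral is multiplication by a known constant.

The contributions are as follows:
\begin{itemize}
\item The theorem is proved from the fundamental theorem of calculus on $[0,1]$, Tonelli's theorem, and a linear change of variables.
\item One computation gives the lower bound, its attainment, and the uniqueness of the minimizer. It applies to all continuously differentiable densities, including those that have zeros, do not decay, or have infinite cost.
\item The theorem on correlated noise~\cite[Theorem~2.10]{source} is deduced by a substitution, without a second variational argument.
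\end{itemize}

\subsection{Related Work}
The proof in~\cite[Appendix~C]{source} is variational, like the related work in~\cite{farokhisandberg,farokhiquantum}. It introduces a Lagrange multiplier, invokes convexity of the Fisher information to make stationarity sufficient, and derives the Euler--Lagrange equation. Writing the density as a square then gives a linear second-order partial differential equation, for which a Gaussian solution is exhibited. Uniqueness of the minimizer is not established there.

The extremal role of the Gaussian for the Fisher information is much older; see Stam~\cite{stam} and, for a weighted constraint on the covariance matrix, Ba\c{s}ar~\cite{basar}. This suggests a second proof: show that the Fisher information matrix dominates the inverse covariance, find the case of equality, and optimize over the covariance. The first step combines the Cauchy--Schwarz inequality with an integration by parts or an exchange of derivative and integral. A recent account, under regularity conditions, is~\cite[Result~1]{delmas}.

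The simplest earlier proof that we know, and the closest to ours, completes the square. It is the standard argument for the ground state of the harmonic oscillator and an additive form of Weyl's proof of the uncertainty principle~\cite{weyl}. Versions with exact remainders appear in~\cite{ozawa,cazacu}. In particular, the isotropic case of our identity~\eqref{eqn:identity} is, after rescaling, \cite[Corollary~2.3 and Eq.~(3.1)]{cazacu} applied to the square root of the density. There it is derived from the divergence theorem for smooth, compactly supported functions. Neither the identity nor its use to identify the minimizer is new. Our contribution is the derivation, which reaches all densities directly; Remark~\ref{rem:compare} lists the steps that it removes.

Dilations are also a familiar device. They underlie Fock's derivation of the virial theorem~\cite{fock}, and Hardy's inequality can be proved by writing a test function as the integral of its derivative along a ray to infinity~\cite{garcia}. We borrow this last idea, adapt the dilation to the weight matrix, and stop it at a finite time, so that the behavior of the density at infinity never enters. We have not seen the theorem proved in this way.

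\subsection{Organization}
Section~\ref{sec:method} states the problem and contains the whole proof of the main theorem, followed by the corollary on correlated noise. Section~\ref{sec:numerical} gives examples, and Section~\ref{sec:conclusions} closes with a direction for further work.

\section{Methodology}\label{sec:method}
We first treat noise that is drawn separately for each record, and then reduce the correlated case to it.

\subsection{Independently and Identically Distributed Noise}
The records $x_1,\dots,x_q\in\mathbb{R}^p$ are released as $\bar{x}_i=x_i+n_i$, where the $n_i$ are independent copies of a random vector $n$ with probability density $\gamma$.

\begin{assumption}\label{ass:smooth}
The density $\gamma$ belongs to $C^1(\mathbb{R}^p)$.
\end{assumption}

In~\cite{source}, the density is also required to be of class $C^2$ and to have zero mean. The minimizer found below has both properties, so it is the unique minimizer in that smaller class as well.

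Define the score by $s(n):=\nabla\gamma(n)/\gamma(n)$ if $\gamma(n)>0$ and $s(n):=0$ otherwise. Every zero of $\gamma$ is a minimum of $\gamma$, so $\nabla\gamma=\gamma s$ holds everywhere. The Fisher information matrix and the second moment matrix are
\begin{align*}
\mathcal{I}:=\mathbb{E}\{s(n)s(n)^\top\},\qquad V_{nn}:=\mathbb{E}\{nn^\top\}.
\end{align*}
Given a symmetric positive definite $\Pi\in\mathbb{R}^{p\times p}$ and $\lambda>0$, the problem posed in~\cite{source} is
\begin{align}
\mathbf{P}(\lambda):\ \min_\gamma\; J(\gamma):=\trace(\Pi^{-1}\mathcal{I})+\lambda\trace(V_{nn}).
\end{align}
Equivalently, $J(\gamma)=\mathbb{E}\{\|\Pi^{-1/2}s(n)\|_2^2+\lambda\|n\|_2^2\}$, which defines the cost in $[0,\infty]$ for every $\gamma$. We compare it with
\begin{align*}
R(\gamma):=\mathbb{E}\{\|\Pi^{-1/2}s(n)+\sqrt{\lambda}\,n\|_2^2\}\in[0,\infty].
\end{align*}

\begin{theorem}\label{tho:main}
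Under Assumption~\ref{ass:smooth},
\begin{align}\label{eqn:identity}
J(\gamma)=2\sqrt{\lambda}\,\trace(\Pi^{-1/2})+R(\gamma),
\end{align}
and $R(\gamma)=0$ if and only if $\gamma$ equals
\begin{align}
\gamma^*(n):=\frac{\exp\big(-\frac{\sqrt{\lambda}}{2}\,n^\top\Pi^{1/2}n\big)}{\sqrt{\det(2\pi\Pi^{-1/2}/\sqrt{\lambda})}}.
\end{align}
Hence $\gamma^*$ is the unique solution of $\mathbf{P}(\lambda)$.
\end{theorem}

\begin{IEEEproof}
Put $A:=\sqrt{\lambda}\,\Pi^{-1/2}$ and $\tau:=\trace(A)>0$. The quantities $J(\gamma)$ and $R(\gamma)$ are the integrals over $\mathbb{R}^p$ of the nonnegative Borel functions
\begin{align*}
f(n)&:=\gamma(n)\big(\|\Pi^{-1/2}s(n)\|_2^2+\lambda\|n\|_2^2\big),\\
r(n)&:=\gamma(n)\|\Pi^{-1/2}s(n)+\sqrt{\lambda}\,n\|_2^2.
\end{align*}
Expanding the square gives $f(n)+2(An)^\top\nabla\gamma(n)=r(n)$. At the point $e^{tA}n$, by the chain rule, this reads
\begin{align*}
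f(e^{tA}n)+2\frac{\mathrm{d}}{\mathrm{d}t}\gamma(e^{tA}n)=r(e^{tA}n).
\end{align*}
The derivative is continuous in $t$, so
\begin{align}\label{eqn:dilation}
\int_0^1\! f(e^{tA}n)\,\mathrm{d}t+2\gamma(e^{A}n)=\int_0^1\! r(e^{tA}n)\,\mathrm{d}t+2\gamma(n).
\end{align}
Now integrate over $n\in\mathbb{R}^p$. Everything in~\eqref{eqn:dilation} is nonnegative, so Tonelli's theorem lets us integrate in $n$ first. Composing a function with $e^{tA}$ multiplies its integral by $1/\det(e^{tA})=e^{-t\tau}$, and $\int_0^1e^{-t\tau}\mathrm{d}t=(1-e^{-\tau})/\tau$. Thus
\begin{align*}
\frac{1-e^{-\tau}}{\tau}J(\gamma)+2e^{-\tau}=\frac{1-e^{-\tau}}{\tau}R(\gamma)+2,
\end{align*}
that is, $J(\gamma)=2\tau+R(\gamma)$ in $[0,\infty]$. This is~\eqref{eqn:identity}.

Finally, $r$ vanishes exactly where the continuous function
\begin{align*}
\nabla\frac{\gamma(n)}{\gamma^*(n)}=\frac{\gamma(n)}{\gamma^*(n)}\big(s(n)+\sqrt{\lambda}\,\Pi^{1/2}n\big)
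\end{align*}
vanishes. So $R(\gamma)=0$ if and only if $\gamma/\gamma^*$ is constant, and the constant must be one because both are densities.
\end{IEEEproof}

\begin{remark}[Comparison with Integration by Parts]\label{rem:compare}
The classical proof starts from the same square and then evaluates $\int(An)^\top\nabla\gamma(n)\,\mathrm{d}n=-\tau$ by parts. To cover all admissible densities, it has to (\textit{i})~set aside the densities of infinite cost, (\textit{ii})~show that the signed cross term is integrable for the others, (\textit{iii})~remove the boundary term by a cutoff, an approximation, or a limit along almost every line, and (\textit{iv})~check that $\gamma^*$ has finite cost, so that the identity applies to it. Equation~\eqref{eqn:dilation} replaces the integration by parts and all four steps, at the price of the formula $\det(e^{tA})=e^{t\trace(A)}$. The reason is that no signed function is ever integrated over $\mathbb{R}^p$. The saving over the classical proof lies entirely in these analytic steps, since the algebra is the same.
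\end{remark}

\subsection{Correlated Noise}
In the second problem of~\cite{source}, a single noise vector $w\in\mathbb{R}^{qp}$ perturbs all records at once. It must satisfy $\mathbb{E}\{ww^\top\}\preceq mI$ for a given $m>0$, and $\Omega w=0$ almost surely for a given matrix $\Omega$ built from the support vector machine. The form of $\Omega$ plays no role here.

Let the $d\geq1$ columns of $\Psi$ be an orthonormal basis of $\ker\Omega$. Write $w=\Psi\bar{w}$, where $\bar{w}$ has density $\hat{\gamma}\in C^1(\mathbb{R}^d)$, Fisher information matrix $\widehat{\mathcal{I}}$, and second moment matrix $V_{\bar{w}\bar{w}}$. As in~\cite[Appendix~F]{source}, the Fisher information of $w$ is taken along $\ker\Omega$, so it equals $\Psi\widehat{\mathcal{I}}\Psi^\top$, and its trace is weighted by $I_q\otimes\Pi^{-1}$. In terms of the positive definite matrix $W:=\Psi^\top(I_q\otimes\Pi^{-1})\Psi$, the problem is
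\begin{align}
\widetilde{\mathbf{P}}:\ \min_{\hat{\gamma}}\;\trace(W\widehat{\mathcal{I}})\quad\st\quad V_{\bar{w}\bar{w}}\preceq mI.
\end{align}

\begin{corollary}\label{cor:correlated}
The zero-mean Gaussian density with covariance $mI$ is the unique solution of $\widetilde{\mathbf{P}}$, and the optimal cost is $\trace(W)/m$.
\end{corollary}

\begin{IEEEproof}
See Appendix~\ref{app:correlated}.
\end{IEEEproof}

\section{Numerical Example}\label{sec:numerical}
\subsection{Illustrative Example}
Take $p=1$ and $\Pi=\lambda=1$, so that~\eqref{eqn:identity} becomes $J=2+R$, and let $\phi$ be the standard normal density. In the following table, each entry is computed directly from its definition using Gaussian moments.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|cc|cc}
$\gamma(n)$ & $s(n)$ & $\mathcal{I}$ & $V_{nn}$ & $J$ & $R$\\
\hline
$\phi(n)$ & $-n$ & $1$ & $1$ & $2$ & $0$\\
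$\phi(n-1)$ & $1-n$ & $1$ & $2$ & $3$ & $1$\\
$\phi(n/2)/2$ & $-n/4$ & $1/4$ & $4$ & $17/4$ & $9/4$\\
$n^2\phi(n)$ & $2/n-n$ & $3$ & $3$ & $6$ & $4$
\end{tabular}
\end{center}
The last density vanishes at the origin, where its score blows up and its square root is not differentiable. The proof of Theorem~\ref{tho:main} needs no adjustment for it.

\subsection{A Density That Does Not Decay}
Step~(\textit{iii}) in Remark~\ref{rem:compare} cannot be settled by asserting that a density of finite cost tends to zero. Let $p=3$, let $v$ be a unit vector, and let $\psi$ be a smooth even function supported in the unit ball with $\psi(0)=1$. Set
\begin{align*}
\gamma(n):=c\sum_{k\in\mathbb{Z}}\psi\Big(\frac{n-kv}{\rho_k}\Big)^2,\qquad\rho_k:=2^{-|k|-2},
\end{align*}
where $c>0$ normalizes the integral. The summands have disjoint supports, and $\gamma$ is smooth and even. The $k$th summand contributes $\mathcal{O}(\rho_k)$ to $\trace(\mathcal{I})$ and $\mathcal{O}((1+k^2)\rho_k^3)$ to $\trace(V_{nn})$. So $\gamma$ has finite cost and meets the assumptions of~\cite{source}, yet $\gamma(kv)=c$ for every $k$. Equation~\eqref{eqn:dilation} applies to this density as it does to any other.

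\section{Conclusions and Future Work}\label{sec:conclusions}
The optimality and uniqueness of the Gaussian noise of~\cite{source} were obtained by integrating an expanded square along a dilation, and the correlated case followed by a substitution. The problem with constrained support, also studied in~\cite{source}, was not treated. Its minimizer is not Gaussian in general, and it would be interesting to know whether a nonlinear flow gives an equally short proof in that setting.

\appendices

\section{Proof of Corollary~\ref{cor:correlated}}\label{app:correlated}
Let $\hat{\gamma}$ be feasible and put $n:=W^{1/2}\bar{w}$. The score of $n$ is $W^{-1/2}$ times the score of $\bar{w}$, so
\begin{align*}
\trace(W^2\mathcal{I})=\trace(W\widehat{\mathcal{I}}),\qquad\trace(V_{nn})=\trace(WV_{\bar{w}\bar{w}}).
\end{align*}
Apply Theorem~\ref{tho:main} to $n$ in dimension $d$, with $W^{-2}$ in place of $\Pi$ and $\lambda=m^{-2}$. Together with $V_{\bar{w}\bar{w}}\preceq mI$, it gives
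\begin{align*}
\trace(W\widehat{\mathcal{I}})\geq\frac{2\trace(W)}{m}-\frac{\trace(WV_{\bar{w}\bar{w}})}{m^2}\geq\frac{\trace(W)}{m}.
\end{align*}
The first inequality is an equality exactly when $n$ is zero-mean Gaussian with covariance $mW$, that is, when $\bar{w}$ is zero-mean Gaussian with covariance $mI$. This distribution is feasible and makes the second inequality an equality as well.

\end{document}
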